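\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{system}{System}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\cG}{\mathcal{G}}\newcommand{\cS}{\mathcal{S}}\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}\newcommand{\cB}{\mathcal{B}}\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\w}{\mathbf{w}}\newcommand{\x}{\mathbf{x}}\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}\newcommand{\f}{\mathbf{f}}
\newcommand{\q}{\hat{\mathbf{q}}}\newcommand{\yb}{\overline{\mathbf{y}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Law}{Law}\DeclareMathOperator{\gap}{gap}
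\DeclareMathOperator{\supp}{supp}\DeclareMathOperator*{\argmax}{argmax}

\title{Long Time Behaviour of Finite Swarms of Collaborative Foragers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean field guarantees for foraging swarms let the number of agents grow first and time second, whereas a deployed swarm keeps its size and runs indefinitely. We study the opposite order of limits for the two-pheromone $\varepsilon$-greedy model of Jarne Ornia, Zufiria and Mazo. The graph is non-bipartite, nest and food are not adjacent, and neither is a cut vertex. For almost every pair of evaporation and diffusion rates, we show that the long time law of the $n$ agents is within $Ce^{-cn}$, in total variation, of a mixture of product laws, each of which uses a single shortest path tree per direction. For these rates the known optimality bound extends to finite swarms, but with a different target: one shortest round trip replaces the mean field spread over all of them. If moreover the edges at nest and food lie in triangles, the two limits commute exactly when the best move is unique everywhere. For all parameters, we prove a time averaged version of the mixture approximation and an explicit bound on the rate of food delivery from arbitrary initial states.
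\end{abstract}

\section{INTRODUCTION}

Robots that coordinate by marking their environment need neither a map nor a channel to each other, which makes stigmergy attractive for large teams of cheap agents. The price is paid in the analysis, since every agent is steered by the traces of all the others. Foraging, where a team must find and exploit a shortest route between a nest and a food source, is the standard test of such schemes.

Jarne Ornia, Zufiria and Mazo \cite{JZM} analyse a foraging swarm with two pheromones, of the kind used in \cite{PL}. Agents climb a pheromone gradient and explore with probability $\varepsilon$. Their Theorem 4 shows that, at each fixed time, the empirical distribution $\q(t,n)$ of $n$ agents tends to a deterministic vector $\y(t)$. Their optimality result, Theorem 6, states that
\begin{equation}\label{eq:old}
\|\y(\infty)-\yb\|_1\le C\varepsilon,\qquad \y(\infty):=\lim_{t\to\infty}\lim_{n\to\infty}\q(t,n),
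\end{equation}
where $\yb$ spreads the agents over all shortest paths and $C$ comes from the norm of an inverse matrix. They leave open the other order of limits, and the number of agents needed for a guarantee.

For smoother models the two limits are known to agree. Budhiraja, Del Moral and Rubenthaler \cite{BDR} prove this for agents that interact weakly through a potential, and Cohen and Huffman \cite{CH} obtain uniform in time rates for jump processes with a regular, exponentially stable mean field. For a continuous mean field, limits of stationary laws are invariant under it \cite{BLB}. Kalise, Moschen and Pavliotis \cite{KMP} recently gave local guarantees for controlled swarms over exponentially long times. These results do not cover the greedy rule of \cite{JZM}. That rule is discontinuous where two pheromone values are equal, and when two routes are equally short the mean field equilibrium lies on this discontinuity. What happens between equal routes depends on the model: Argentine ants pick one of two equal bridges \cite{DAGP}, while the loop-erased ants of \cite{KMS} keep every geodesic of a series-parallel graph.

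Under the graph hypotheses of \cite{JZM} (Assumptions \ref{as:1} and \ref{as:2} below), this work makes three contributions.
\begin{enumerate}
\item For almost all evaporation and diffusion rates, we describe the long time law of a finite swarm, up to an exponentially small error, as a mixture of equilibria that each follow one tree per direction (Theorem \ref{the:mix}). This yields a finite swarm version of \eqref{eq:old} with an explicit slope in $\varepsilon$, in which $\yb$ must be replaced by a single round trip (Theorem \ref{the:opt}). Time averaged versions, which allow split routes, hold for all parameters.
\item We determine when the two limits agree (Theorem \ref{the:order}). On graphs without ties between best moves, the mean field approximation is uniform in time for all parameters. On graphs with a tie, and with the edges at nest and food in triangles, the limits differ for almost all rates.
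\item For all parameters and initial states we bound the delivery rate of $n$ agents (Theorem \ref{the:rate}). For $\varepsilon<1/2$, fast recovery from the worst initial state needs a population exponential in the distance to the food (Proposition \ref{prop:lower}).
\end{enumerate}

\section{Preliminaries}

\subsection{Notation}
Transition matrices are column stochastic, and $\e_i$ is the $i$-th unit vector. We write $\TV$ for total variation distance, and $\y^{\otimes n}$ for the law of $n$ independent samples from $\y$. The letters $C,c$ denote positive constants that may change between lines. They depend on the graph and on the parameters $\varepsilon,\rho,\lambda,r$ introduced below, and never on $n$, on time or on the initial state.

\subsection{The Doubled Graph}
Let $\cG$ be a finite connected simple graph with distance $\delta$, maximum degree $\Delta$, nest $\cS$ and target $\cT$.
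\begin{assumption}\label{as:1}
$\cG$ contains an odd cycle, and $k:=\delta(\cS,\cT)\ge2$.
\end{assumption}
\begin{assumption}\label{as:2}
$\cG-\cS$ and $\cG-\cT$ are connected.
\end{assumption}
Both hold throughout. The second amounts to the strong connectivity of the doubled graph, used in \cite[Remark 4]{JZM}.

\begin{definition}
Layer 1 is a copy of $\cG-\cT$, with vertices $v^1$ and \emph{root} $\cS^1$. Layer 2 is a copy of $\cG-\cS$, with vertices $v^2$ and root $\cT^2$. Together their vertices form the set $\cX$ of \emph{states}, and $N:=|\cX|$. A \emph{move} either follows an edge of a layer, or is $v^1\to\cT^2$ with $v$ adjacent to $\cT$, or is $v^2\to\cS^1$ with $v$ adjacent to $\cS$.
\end{definition}
Let $\tau$ be the least integer such that every state leads to every state in exactly $\tau$ moves. It is at most $3\delta^*+1$, where $\delta^*$ is the diameter of the doubled graph (Appendix \ref{apx:graph}).

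The \emph{level} $h(i)$ of a state is its distance to the root within its layer, and $D:=\max_i h(i)$. The \emph{remaining distance} is
\[
\ell(v^1):=h(v^2),\quad \ell(v^2):=h(v^1)\quad(v\ne\cS,\cT),\qquad \ell(\cS^1)=\ell(\cT^2):=k .
\]
Note that $1\le\ell\le D+1$. Let $b\geq 1$ be the largest increase of $\ell$ along a move inside a layer. Only a move out of a root can raise $\ell$ by more than one, so $b$ measures the detour around $\cS$ or $\cT$. For instance, $b\le2$ if these are interior vertices of a triangular grid, since their neighbours then form hexagons.

\begin{definition}
If $\ell(i)\ge2$, let $\Pi(i)$ be the set of non-root states $j$ with $i\to j$ and $\ell(j)=\ell(i)-1$. If $\ell(i)=1$, let $\Pi(i)$ consist of the root of the other layer. The graph has a \emph{tie} if $|\Pi(i)|\ge2$ for some $i$. A \emph{policy} is a map of the form
\[
\sigma(i)=\argmax_{j\in\Pi(i)}g(j)\subseteq\Pi(i)
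\]
for some ranking $g:\cX\to\mathbb{R}$. It is a \emph{tree policy} if every $\sigma(i)$ is a singleton. We write $\Sigma$ for the finite set of policies and $\Sigma_1$ for the set of tree policies.
\end{definition}
A constant ranking shows that $\Pi\in\Sigma$. A tree policy picks one shortest path tree towards $\cT$ and one towards $\cS$.

\subsection{Stochastic Processes and Limit Theorems}
Two standard facts are used. By Doeblin's argument, if all entries of $P^\tau$ are at least $\eta>0$, then $P$ has a unique stationary vector $\y$, which is positive, and
\begin{equation}\label{eq:doeblin}
\TV(P^t\y',\y)\le(1-\eta)^{\lfloor t/\tau\rfloor}\quad\text{for every probability vector }\y'.
\end{equation}
Next, the empirical distribution $\q$ of $n$ independent samples from $\y$ satisfies
\begin{equation}\label{eq:sample}
E\|\q-\y\|_1\le\sum_i\sqrt{\y_i/n}\le\sqrt{N/n}.
\end{equation}

\section{Foraging Swarm Model}
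We recall System 1 of \cite{JZM}. Its parameters are the exploration, evaporation and diffusion rates $\varepsilon,\rho,\lambda\in(0,1)$, and the reward $r>0$.

\subsection{Agent Dynamics}
Each state carries a weight $\w_i\ge0$, and we set $\w_{\cT^1}=\w_{\cS^2}=0$ for the two deleted copies. An agent at $v^1$ selects a neighbour $u$ of $v$ in $\cG$. With probability $\varepsilon$ it \emph{explores}, and $u$ is uniform. Otherwise $u$ is uniform among the neighbours that maximise $\w_{u^2}$. The agent moves to $u^1$, or to $\cT^2$ if $u=\cT$. The rule in layer 2 is symmetric. We call the resulting matrix $P(\w)$.

We realise each step of each agent by two \emph{driving variables}: a coin that decides whether it explores, and a uniform variable that picks $u$ from the relevant set. All driving variables are independent, and $\cF_t$ is generated by those used before time $t$.

\subsection{Weight Dynamics}
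Let $\gamma_i=r$ at the two roots and $\gamma_i=0$ elsewhere, and write $j\sim i$ for adjacency within a layer. For a set $O\subseteq\cX$ of occupied states, put
\[
F_O(\w)_i:=(1-\rho)\w_i+\rho\,\mathbf{1}\{i\in O\}\Big(1+\gamma_i+\lambda\max_{j\sim i}\w_j\Big),\qquad F:=F_{\cX}.
\]
Let $\bar w:=(1+r)/(1-\lambda)$ and $\kappa:=1-\rho(1-\lambda)<1$. Every $F_O$ maps $\cW:=[0,\bar w]^{\cX}$ into itself, and
\begin{equation}\label{eq:contract}
\|F_O(\w)-F_O(\w')\|_\infty\le\kappa\|\w-\w'\|_\infty .
\end{equation}

\subsection{Foraging Swarm}
\begin{system}
The swarm has positions $\x(t)\in\cX^n$, with empirical distribution $\q(t,n)$, and weights $\w(t)\in\cW$. Given $\cF_t$, the agents move independently according to $P(\w(t))$, and $\w(t+1)=F_{\supp\q(t,n)}(\w(t))$.
\end{system}
The initial state is any point of $\cX^n\times\cW$ unless specified. In the \emph{standard start} of \cite{JZM}, all agents are at $\cS^1$ and $\w(0)=\mathbf{0}$. We call a time \emph{full} if every state is occupied, and set
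\[
\eta:=(\varepsilon/\Delta)^\tau,\qquad \xi_n:=N(1-\eta)^n .
\]
\begin{lemma}\label{lem:explore}
Given $\cF_t$, the time $t+\tau$ is full with probability at least $1-\xi_n$. For each $i\in\cX$, all agents are at $i$ at that time with probability at least $\eta^n$. Both bounds persist if we also condition on all agents exploring during a fixed time interval.
\end{lemma}
\begin{proof}
For each agent fix a walk of length $\tau$ from its position to $i$. The event that it explores $\tau$ times and follows this walk has probability at least $\eta$, also under the conditioning. These events involve disjoint sets of driving variables, so they are independent. This gives the second bound, and a union bound over $i$ gives the first.
\end{proof}

\begin{problem}
Describe the swarm as $t\to\infty$ with $n$ fixed. Is it nearly optimal, and does it approach $\y(\infty)$ when $n$ then grows?
\end{problem}

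\section{Mean Field Swarm}
\begin{system}
The mean field swarm of \cite{JZM} starts from $\y(0)=\e_{\cS^1}$ and $\w^{\rm mf}(0)=\mathbf{0}$, and follows
\[
\y(t+1)=P(\w^{\rm mf}(t))\,\y(t),\qquad \w^{\rm mf}(t+1)=F_{\supp\y(t)}(\w^{\rm mf}(t)).
\]
\end{system}
The fixed point of $F$, computed in \cite{JZM} and easily checked by substitution, is
\[
\w^*_i=\frac1{1-\lambda}+\frac{r\lambda^{h(i)}}{1-\lambda^2}.
\]
Put $\vartheta:=r\lambda^D/(2+2\lambda)$ and $\cB:=\{\w\in\cW:\|\w-\w^*\|_\infty<\vartheta\}$. Let $L$ be the least positive integer with $\bar w\kappa^L<\vartheta$. By \eqref{eq:contract}, $F(\cB)\subseteq\cB$ and $F^L(\cW)\subseteq\cB$. Hence Lemma \ref{lem:explore} gives
\begin{equation}\label{eq:ball}
\Pr[\w(t)\notin\cB]\le L\xi_n\qquad\text{for all }t\ge\tau+L .
\end{equation}

For $\sigma\in\Sigma$, let $P_0^\sigma$ move from $i$ to a uniform element of $\sigma(i)$. Let $U$ make a uniform move, and put $P^\sigma:=\varepsilon U+(1-\varepsilon)P^\sigma_0$. Then \eqref{eq:doeblin} applies to $P^\sigma$, and we denote its stationary vector by $\y^\sigma$.

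The entries of $\w^*$ exceed $2\vartheta$ and drop by at least $2\vartheta$ from each level to the next. So every $\w\in\cB$ is positive and gives strictly more weight to lower levels. It follows that $P(\w)=P^\sigma$, where $\sigma$ ranks the non-root states by $g(v^1)=\w_{v^2}$ and $g(v^2)=\w_{v^1}$. We say that $\w$ \emph{induces} $\sigma$. Weights arbitrarily close to $\w^*$ may induce different policies, so convergence of the weights does not by itself settle the policy. The next lemma does.

\begin{lemma}\label{lem:switch}
For every $\w\in\cB$, the policy induced by $F^t(\w)$ changes fewer than $3^N$ times as $t$ runs through $\mathbb{N}_0$.
\end{lemma}
\begin{proof}
See Appendix \ref{apx:proofs}.
\end{proof}

We say that the \emph{triangle condition} holds if every edge at $\cS$ or $\cT$ lies in a triangle, as in a triangular grid.

\begin{proposition}\label{prop:mf}
For all parameters, $\y(t)$ converges to $\y(\infty)=\y^{\sigma}$ for some $\sigma\in\Sigma$. Under the triangle condition, $\y(\infty)=\y^\Pi$. From the standard start,
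\[
\TV\big(\Law\x(t),\y(t)^{\otimes n}\big)\le t\,\xi_n\qquad\text{for all }t,n .
\]
\end{proposition}
\begin{proof}
See Appendix \ref{apx:proofs}.
\end{proof}
The mean field therefore describes all $n$ agents jointly for a time exponential in $n$.

\begin{remark}
We do not use the product theorem quoted as \cite[Theorem 3]{JZM}. For the products $P(t)\cdots P(0)$ that propagate a distribution, a lower bound on the entries gives loss of memory but not convergence. To see this, alternate two positive matrices with different stationary vectors.
\end{remark}

\section{Convergence Guarantees}
A finite swarm occasionally leaves a state empty, and this separates weights that the mean field keeps equal. We need to know that later events do not undo the separation. Define
\[
\gap(\w):=\min\Big\{\min_i|\w_i|,\ \min_{i\ne j}|\w_i-\w_j|\Big\},\qquad
\chi_n(m):=N^24^N(1-\eta^n)^{\lfloor(m-1)/\tau\rfloor}.
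\]
\begin{proposition}\label{prop:gap}
There is a set $\mathcal{R}\subseteq(0,1)^2$ of full Lebesgue measure, depending only on $N$ and $r$, with the following property. For each $(\rho,\lambda)\in\mathcal{R}$ there is $m_0$ such that, for all $n$, all $\varepsilon$ and all initial states,
\[
\Pr\big[\gap(\w(t))\le e^{-m^3}\big]\le\chi_n(m)\qquad\text{whenever }t\ge m\ge m_0 .
\]
The bound persists under the conditioning in Lemma \ref{lem:explore}.
\end{proposition}
\begin{proof}
See Appendix \ref{apx:proofs}.
\end{proof}
We call the pairs in $\mathcal{R}$ \emph{regular}. Discarding a null set of parameters to keep orbits away from discontinuities is familiar for piecewise contractions \cite{NPR,GP}. Our separation of polynomials indexed by words is in the spirit of Hochman's exponential separation \cite{Ho}, and the linear dependence step in the proof resembles the simplex lemma of Diophantine approximation.

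\begin{proposition}\label{prop:limit}
Let $(\rho,\lambda)$ be regular. For every $n\ge1$, $\Law\x(t)$ converges as $t\to\infty$ to a law $\nu_n$ that does not depend on the initial state.
\end{proposition}
\begin{proof}
See Appendix \ref{apx:proofs}.
\end{proof}
The proof is a coupling argument of the usual kind for random contractions with place-dependent probabilities. Proposition \ref{prop:gap} takes the place of the Dini continuity assumed in \cite{BDEG}. We write $\q(\infty,n)$ for the empirical distribution of a sample from $\nu_n$.

We come to the main result. For $\Sigma'\subseteq\Sigma$, let $\cM_n(\Sigma')$ be the convex hull of the laws $(\y^\sigma)^{\otimes n}$ with $\sigma\in\Sigma'$.

\begin{theorem}\label{the:mix}
\begin{enumerate}
\item[(i)] For all parameters, all initial states, and all $n,H\ge1$ and $t_0\ge0$,
\[
\frac1H\sum_{t=t_0}^{t_0+H-1}\TV\big(\Law\x(t),\cM_n(\Sigma)\big)\le C\Big(e^{-cn}+\frac nH\Big).
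\]
\item[(ii)] If $(\rho,\lambda)$ is regular, then $\TV\big(\nu_n,\cM_n(\Sigma_1)\big)\le Ce^{-cn}$ for all $n\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof (Theorem \ref{the:mix})]
Let $s\ge\tau+L$. Let $A_s\in\cF_s$ be the event that $\w(s)\in\cB$ and that the vectors $F^j(\w(s))$, $0\le j<n$, all induce the same policy. Let $\sigma_s$ be that policy on $A_s$, and a fixed tree policy otherwise.

Start auxiliary agents $\tilde\x$ from $\x(s)$, and move them by $P^{\sigma_s}$ using the driving variables of the swarm. Given $\cF_s$, they are independent Markov chains. By \eqref{eq:doeblin}, the law of $\tilde\x(s+n)$ is within $n(1-\eta)^{\lfloor n/\tau\rfloor}$ of $\sum_\sigma\Pr[\sigma_s=\sigma](\y^\sigma)^{\otimes n}$. If $A_s$ holds and the times $s,\dots,s+n-1$ are full, then $\x(s+n)=\tilde\x(s+n)$. Therefore
\begin{equation}\label{eq:window}
\TV\big(\Law\x(s+n),\cM_n(\Sigma)\big)\le\Pr[A_s^c]+n\xi_n+n(1-\eta)^{\lfloor n/\tau\rfloor}.
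\end{equation}

It remains to bound $\Pr[A_s^c]$ on average. Call $t$ a \emph{switch} if $t$ is full, $\w(t)\in\cB$, and $\w(t)$ and $\w(t+1)$ induce different policies. Suppose that the times $s-L,\dots,s+n-1$ are full. Then $\w(s)\in\cB$ and $\w(s+j)=F^j(\w(s))$ for $j\le n$, so $A_s$ can fail only if $[s,s+n)$ contains a switch.

Let $s$ range over at most $H$ consecutive integers. The relevant switches lie in an interval of $H+n$ times. Its full times form runs, whose expected number is at most $1+(H+n)\xi_n$. By Lemma \ref{lem:switch}, each run contains fewer than $3^N$ switches. Each switch affects at most $n$ values of $s$. Hence
\begin{equation}\label{eq:count}
\sum_s\Pr[A_s^c]\le H(L+n)\xi_n+n3^N\big(1+(H+n)\xi_n\big)\le C\big(He^{-cn}+n\big).
\end{equation}
Part (i) follows from \eqref{eq:window} and \eqref{eq:count}, since the times $t<\tau+L+n$ add at most $Cn/H$ to the average.

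For (ii), replace $A_s$ by $A_s\cap\{\gap(\w(s))>0\}$. Then $\sigma_s$ is always a tree policy. So \eqref{eq:window} holds with $\Sigma_1$ in place of $\Sigma$, with the extra term $\Pr[\gap(\w(s))=0]$. This term tends to zero as $s\to\infty$, by Proposition \ref{prop:gap} with $t=m=s$. Average over $H$ consecutive values of $s$, apply \eqref{eq:count}, and let $H\to\infty$. By Proposition \ref{prop:limit}, the left side tends to $\TV(\nu_n,\cM_n(\Sigma_1))$.
\end{proof}

To compare the two orders of limits, we check that a tree policy cannot reproduce the evenly split equilibrium.

\begin{lemma}\label{lem:tree}
If the graph has a tie, then $\alpha:=\frac13\min_{\sigma\in\Sigma_1}\|P^\sigma\y^\Pi-\y^\Pi\|_1>0$.
\end{lemma}
\begin{proof}
Let $\sigma\in\Sigma_1$ have ranking $g$. Let $j$ maximise $g$ over the union of the sets $\Pi(i)$ with at least two elements. Then $\sigma(i)=\{j\}$ whenever $j\in\Pi(i)$. So $P^\sigma_{ji}\ge P^\Pi_{ji}$ for all $i$, with strict inequality for some $i$. Since $\y^\Pi$ is positive, $(P^\sigma\y^\Pi)_j>\y^\Pi_j$.
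\end{proof}

\begin{theorem}\label{the:order}
Consider the standard start.
\begin{enumerate}
\item[(i)] If the graph has no tie, then for all parameters
\[
\sup_{t\ge0}\TV\big(\Law\x(t),\y(t)^{\otimes n}\big)\le Ce^{-cn},\qquad
\sup_{t\ge0}E\|\q(t,n)-\y(t)\|_1\le\sqrt{N/n}+Ce^{-cn}.
\]
\item[(ii)] Suppose that the graph has a tie, the triangle condition holds and $(\rho,\lambda)$ is regular. Then
\[
\lim_{n\to\infty}\Pr\big[\|\q(\infty,n)-\y(\infty)\|_1\ge\alpha\big]=1 .
\]
Moreover, for all large $n$ and every $t\ge n\eta^{-n}$, we have $E\|\q(s,n)-\y(s)\|_1\ge\alpha$ for at least one $s\in\{t,t+1\}$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof (Theorem \ref{the:order})]
(i) Here $\Sigma=\{\Pi\}$ and $A_s=\{\w(s)\in\cB\}$. Let $t\ge\tau+L+n$. By \eqref{eq:ball} and \eqref{eq:window}, $\Law\x(t)$ is within $Ce^{-cn}$ of $(\y^\Pi)^{\otimes n}$. The same holds for $\y(t)^{\otimes n}$ by \eqref{eq:doeblin}, because $\w^{\rm mf}$ lies in $\cB$ from time $\tau+L$ on. Earlier times are covered by Proposition \ref{prop:mf}. The second bound follows from \eqref{eq:sample}.

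(ii) By Proposition \ref{prop:mf}, $\y(\infty)=\y^\Pi$. A stochastic matrix does not increase the $1$-norm, so for every $\sigma\in\Sigma_1$ and every probability vector $\y'$,
\begin{equation}\label{eq:far}
3\alpha\le\|P^\sigma\y^\Pi-\y^\Pi\|_1\le\|\y'-\y^\Pi\|_1+\|P^\sigma\y'-\y^\Pi\|_1 .
\end{equation}
The choice $\y'=\y^\sigma$ gives $\|\y^\sigma-\y^\Pi\|_1\ge3\alpha/2$. By Theorem \ref{the:mix}(ii) and \eqref{eq:sample}, $\min_{\sigma\in\Sigma_1}\|\q(\infty,n)-\y^\sigma\|_1$ tends to zero in probability. This proves the first claim.

For $t\ge\max\{m_0,\tau+L\}$, the vector $\w(t)$ lies in $\cB$ and induces a tree policy $\sigma$ with probability at least $1-L\xi_n-\chi_n(t)$. On that event $E[\q(t+1,n)\mid\cF_t]=P^\sigma\q(t,n)$. Apply \eqref{eq:far} with $\y'=\q(t,n)$, and then Jensen's inequality, to get
\[
E\|\q(t,n)-\y^\Pi\|_1+E\|\q(t+1,n)-\y^\Pi\|_1\ge3\alpha\big(1-L\xi_n-\chi_n(t)\big).
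\]
As $n\to\infty$, uniformly in $t\ge n\eta^{-n}$, we have $\chi_n(t)\to0$ and $\y(t)\to\y^\Pi$. The second claim follows.
\end{proof}
In case (ii), together with Proposition \ref{prop:mf}, this shows that the mean field stays valid for a time $e^{\Theta(n)}$ and no longer.

\subsection{On the optimality of finite swarms}
For $\sigma\in\Sigma$, define
\[
\yb^\sigma:=\frac1{2k}\sum_{j=0}^{k-1}(P_0^\sigma)^j(\e_{\cS^1}+\e_{\cT^2}).
\]
The vector $\yb$ in \eqref{eq:old} is $\yb^\Pi$. For a tree policy, $\yb^\sigma$ is uniform on the $2k$ states of one shortest round trip. Its outward and return paths need not coincide.

\begin{theorem}\label{the:opt}
\begin{enumerate}
\item[(i)] For every $\sigma\in\Sigma$, $\ \|\y^\sigma-\yb^\sigma\|_1\le(k+2b+1)\varepsilon$.
\item[(ii)] If $(\rho,\lambda)$ is regular, then for every $n\ge1$,
\[
E\min_{\sigma\in\Sigma_1}\|\q(\infty,n)-\yb^\sigma\|_1\le\beta_n:=(k+2b+1)\varepsilon+\sqrt{N/n}+Ce^{-cn}.
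\]
If in addition several shortest paths join $\cS$ and $\cT$, then $E\|\q(\infty,n)-\yb\|_1\ge1/k-\beta_n$.
\item[(iii)] For all parameters and initial states, the average of $E\min_{\sigma\in\Sigma}\|\q(t,n)-\yb^\sigma\|_1$ over any $H$ consecutive times is at most $\beta_n+Cn/H$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof (Theorem \ref{the:opt})]
Every move $i\to j$ satisfies
\begin{equation}\label{eq:drift}
\ell(j)-\ell(i)-k\,\mathbf{1}\{\text{the move changes layer}\}\le-1+(1+b)\,\mathbf{1}\{j\notin\Pi(i)\}.
\end{equation}
In the stationary chain with matrix $P^\sigma$, the two kinds of layer change have the same probability $J$. Taking expectations in \eqref{eq:drift} gives $2kJ\ge1-(1+b)\varepsilon$. A layer change ends at a root, so $\y^\sigma\ge J(\e_{\cS^1}+\e_{\cT^2})$. Hence, for $0\le j<k$,
\[
\y^\sigma=(P^\sigma)^j\y^\sigma\ge J(1-\varepsilon)^j(P^\sigma_0)^j(\e_{\cS^1}+\e_{\cT^2}).
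\]
The vector on the right is supported on $\{\ell=k-j\}$, and these sets are disjoint. Therefore
\[
\sum_i\min\{\y^\sigma_i,\yb^\sigma_i\}\ge\min\{2kJ,1\}\cdot\frac1k\sum_{j=0}^{k-1}(1-\varepsilon)^j\ge1-(1+b)\varepsilon-\frac{k-1}2\,\varepsilon .
\]
The left side equals $1-\frac12\|\y^\sigma-\yb^\sigma\|_1$, which proves (i). The upper bounds in (ii) and (iii) follow from (i), Theorem \ref{the:mix} and \eqref{eq:sample}.

For the lower bound, let $\sigma\in\Sigma_1$ and follow its path from $\cS^1$. Since the shortest path is not unique, there is a first state $i$ on it with $|\Pi(i)|\ge2$. The chain $P_0^\Pi$ reaches $i$ surely, and then moves to $\sigma(i)$ with probability at most $1/2$. So the states of layer 1 with remaining distance $\ell(i)-1$ contribute at least $1/(2k)$ to $\|\yb^\sigma-\yb\|_1$. Layer 2 contributes at least as much by the same argument. Thus $\|\yb^\sigma-\yb\|_1\ge1/k$, and the triangle inequality finishes the proof.
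\end{proof}

Giving up the spread over all shortest paths costs little food. Each change of layer completes a one-way trip. Successive changes are at least $k$ steps apart, so the best possible long run rate is $1/k$.

\begin{theorem}\label{the:rate}
For all parameters and initial states, the number $Z$ of layer changes that a given agent makes in $H$ steps, starting at any time $t\ge\tau+L$, satisfies
\[
\frac{E[Z]}H\ge\frac1k\Big(1-(1+b)(\varepsilon+L\xi_n)-\frac DH\Big).
\]
Here $L\xi_n\le\varepsilon$ as soon as $n\ge(\Delta/\varepsilon)^\tau\log(NL/\varepsilon)$.
\end{theorem}
\begin{proof}[Proof (Theorem \ref{the:rate})]
The agent can move from $i$ to a state outside $\Pi(i)$ only if it explores or the weights are outside $\cB$. By \eqref{eq:ball}, this has probability at most $\varepsilon+L\xi_n$ at each step. Sum \eqref{eq:drift} over the $H$ steps and take expectations. Since $1\le\ell\le D+1$, we get $-D-kE[Z]\le-H+(1+b)(\varepsilon+L\xi_n)H$. The last claim follows from $\xi_n\le Ne^{-\eta n}$.
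\end{proof}

\begin{proposition}\label{prop:lower}
Let $\varepsilon<1/2$. For every $n$ there is an initial state, with all agents at the nest, from which the probability that some agent reaches $\cT$ by time $t$ is at most $nt\big(\varepsilon/(1-\varepsilon)\big)^{k-2}$.
\end{proposition}
\begin{proof}
See Appendix \ref{apx:proofs}.
\end{proof}
Consider a family of graphs with $\Delta$ and $b$ bounded and $\tau=O(k)$, and fix the parameters with $\varepsilon$ small. Then $N\le\Delta^\tau$ and $D,L=O(k)$. So $e^{O(k)}$ agents forage at rate $(1-O(\varepsilon))/k$ after $O(k)$ steps, from every initial state. From the worst initial state, $e^{o(k)}$ agents are unlikely to find any food within $e^{o(k)}$ steps.

\section{Examples}
In both examples $(\rho,\lambda)$ is regular.

\subsection{A Random Double Limit}
Join $\cS$ to $u_1$, $u_2$ and $u_3$. Join $u_1$ and $u_2$ to a vertex $v$, and join $v$ and $u_3$ to $\cT$. The only tie is $\Pi(v^2)=\{u_1^2,u_2^2\}$. So there are two tree policies $\sigma$ and $\sigma'$, exchanged by the symmetry $u_1\leftrightarrow u_2$. The mean field preserves this symmetry, so $\y(\infty)=\y^\Pi$.

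The law $\nu_n$ is also symmetric. Averaging the mixture of Theorem \ref{the:mix}(ii) with its mirror image shows that $\q(\infty,n)$ converges in law to a fair choice between $\y^\sigma$ and $\y^{\sigma'}$. These two vectors differ. Otherwise both would be stationary for $P^\Pi=\frac12(P^\sigma+P^{\sigma'})$, contradicting Lemma \ref{lem:tree}. Here, then, $\lim_n\lim_t\q(t,n)$ exists in law and is not deterministic.

\subsection{Triangular Grids}
Let $\cS$ and $\cT$ be the acute corners of a rhombus of side $m$ in the interior of a triangular grid. Then $k=2m$ and $b\le2$. By Theorem \ref{the:opt}, a large swarm is in the long run within about $(k+5)\varepsilon$ of a single round trip.

The mean field picture is quite different. Under $P^\Pi_0$, an agent chooses fairly between two directions until it meets a far side of the rhombus. For fixed $\theta>0$, this happens before step $(1-\theta)k$ with probability $o(1)$ as $m\to\infty$. So at each step $1\le j\le(1-\theta)k$, no state has probability above $O(j^{-1/2})+o(1)$. Consequently $\min_{\sigma\in\Sigma_1}\|\yb^\sigma-\yb\|_1$ tends to $2$, the largest possible value.

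\section{Discussion}
The mean field of \cite{JZM} correctly predicts that a large swarm with small $\varepsilon$ forages almost optimally, and this prediction holds for unbounded times. Its prediction of where the agents are can fail. Both the mean field weights and, most of the time, the finite swarm weights are close to $\w^*$, but the greedy rule reacts to differences of any size. Under the triangle condition and for regular rates, Theorem \ref{the:order} shows that the two limits agree exactly when the graph has no tie.

Three questions remain. First, $\mathcal{R}$ comes from a measure argument, and we do not certify any particular pair, such as the one simulated in \cite{JZM}. For a prescribed pair, Theorems \ref{the:mix}(i), \ref{the:order}(i), \ref{the:opt}(i,iii) and \ref{the:rate} still apply. Second, for regular rates we have shown that every limit point of the laws of $\q(\infty,n)$ is carried by $\{\y^\sigma:\sigma\in\Sigma_1\}$. We have not shown that the mixture weights converge on every graph. Third, Proposition \ref{prop:lower} concerns the worst initial state, and far fewer agents may suffice from the standard start.

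\appendix
\section{Appendix}
\subsection{Walks in the Doubled Graph}\label{apx:graph}
By Assumption \ref{as:2}, the doubled graph is strongly connected and every state lies on a closed walk of length two. An odd cycle of $\cG$ that misses $\cS$ or $\cT$ lifts to one layer, and one through both lifts to a closed walk that changes layer twice. So the doubled graph has an odd closed walk.

Fix a state $i$. Along this odd walk there is a move $j\to j'$ such that the distances from $i$ to $j$ and to $j'$ have equal parity. Use shortest connections to form the closed walks $i\rightsquigarrow j\to j'\rightsquigarrow i$ and $i\rightsquigarrow j'\rightsquigarrow i$. One of them is odd, and both have length at most $2\delta^*+1$. Hence $i$ reaches every state by walks of both parities and of length at most $3\delta^*+1$. Padding with closed walks of length two gives $\tau\le3\delta^*+1$.

\subsection{Proofs}\label{apx:proofs}
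\begin{proof}[Proof (Lemma \ref{lem:switch})]
In this proof write $\w(t)=F^t(\w)\in\cB$. A \emph{class} is the set of states with a given layer and level. The induced policy depends only on the weak order of the weights within each class.

Let $i,j$ belong to a class of level $d\ge1$, and put $M_i(t):=\max_{i'\sim i}\w_{i'}(t)$. Since $\w(t)\in\cB$, this maximum is attained at level $d-1$. The sequence $Y(t):=(1-\rho)^{-t}(\w_i(t)-\w_j(t))$ satisfies
\[
Y(t+1)-Y(t)=\rho\lambda(1-\rho)^{-t-1}\big(M_i(t)-M_j(t)\big).
\]
Consider a time interval on which the weak order at level $d-1$ of this layer is constant. There the right side has constant sign. So $Y$ is monotone, and its sign, with values in $\{-,0,+\}$, changes at most twice. If the class has $p$ states, the interval therefore splits into at most $1+2\binom p2\le3^p$ intervals on which the order of the class is constant.

The classes of level $0$ are singletons. Treating the other classes by increasing level, we split $\mathbb{N}_0$ into at most $3^N$ intervals on which all the orders are constant.
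\end{proof}

\begin{proof}[Proof (Proposition \ref{prop:mf})]
Every move has probability at least $\varepsilon/\Delta$. So $\supp\y(t)$ is the set of states reachable from $\cS^1$ in exactly $t$ moves, which is $\cX$ for $t\ge\tau$. Every positive entry of $\y(t)$ is at least $\eta$.

Let $\tilde\x$ consist of $n$ independent agents that start at $\cS^1$ and follow the matrices $P(\w^{\rm mf}(s))$, using the driving variables of the swarm. With probability at least $1-t\xi_n$, they occupy exactly $\supp\y(s)$ at every time $s<t$. On this event, induction gives $\w(s)=\w^{\rm mf}(s)$ and $\x(s)=\tilde\x(s)$ for $s\le t$. This proves the total variation bound.

From time $\tau+L$ on, $\w^{\rm mf}$ lies in $\cB$ and follows $F$. By Lemma \ref{lem:switch}, it eventually induces a constant policy $\sigma$. Then $\y(t)\to\y^\sigma$ by \eqref{eq:doeblin}.

Now assume the triangle condition. The first move of a walk from $\cS^1$ can be lengthened by one step, through a triangle, or by two. Hence a non-root state $i$ belongs to $\supp\y(t)$ exactly when $t\ge h(i)$ in layer 1, and exactly when $t\ge k+h(i)$ in layer 2.

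Fix a layer. We claim that at each time all its states of level $d$ have a common weight $\omega_d$, with $\omega_1\ge\omega_2\ge\cdots$. This is true at time $0$. Suppose that it is true at time $t$. Each state of level $1$ has a neighbour of level $1$, so its largest neighbouring weight is $\max\{\omega_0,\omega_1\}$. At a level $d\ge2$, the largest neighbouring weight is $\omega_{d-1}$. These maxima, like the indicator of $\supp\y(t)$, depend only on $d$ and are non-increasing in $d\ge1$. So the claim holds at time $t+1$. Weights in $\cB$ that are constant on each level of each layer induce $\Pi$.
\end{proof}

\begin{proof}[Proof (Proposition \ref{prop:gap})]
We use the coordinates $z:=1/(1-\rho)$ and $\mu:=\rho\lambda/(1-\rho)$. This change of variables is a diffeomorphism onto its image, so it preserves null sets. We have $\gap(\w)=\min_\f|\f^T\w|$, where $\f$ ranges over the $N^2$ vectors $\e_i$ and $\e_i-\e_j$ with $i\ne j$. The idea is that $N+1$ histories ending in a near tie allow us to eliminate the unknown initial weights. What is left is a polynomial that nearly vanishes at $(z,\mu)$.

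\emph{Step 1: histories as polynomials.} A \emph{word} of length $m$ is a sequence $\omega=(O_s,B_s)_{0\le s<m}$ of pairs of $N\times N$ zero-one matrices, where $O_s$ is diagonal and $B_s$ has exactly one $1$ in each row. There are $(2N)^{Nm}$ words. A trajectory of the swarm defines a word: $O_s$ marks the occupied states, and $B_s$ selects a neighbour of largest weight for each state. Along the trajectory,
\[
z\,\w(s+1)=(I+\mu O_sB_s)\w(s)+\rho z\,O_s(\mathbf{1}+\gamma).
\]
For any word put $G_s:=(I+\mu O_{m-1}B_{m-1})\cdots(I+\mu O_sB_s)$ and $G_m:=I$. For a fixed $\f$, define
\[
\mathbf{u}_\omega(\mu):=G_0^T\f,\qquad A_\omega(z,\mu):=\sum_{s=0}^{m-1}z^s\,\f^TG_{s+1}O_s(\mathbf{1}+\gamma).
\]
The word of the trajectory then satisfies
\begin{equation}\label{eq:word}
z^m\,\f^T\w(m)=\mathbf{u}_\omega(\mu)^T\w(0)+\rho z\,A_\omega(z,\mu).
\end{equation}
The entries of $\mathbf{u}_\omega$ are integer polynomials in $\mu$ alone. They have degree at most $m$, and the absolute values of their coefficients sum to at most $2^{m+1}$. Also $\mathbf{u}_\omega(0)=\f\ne\mathbf{0}$.

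The \emph{signature} of $\omega$ is the vector $\mathbf{d}\in\mathbb{R}^m$ with $\mathbf{d}_s:=\f^TO_s(\mathbf{1}+\gamma)$, so that $A_\omega(z,0)=\sum_s\mathbf{d}_sz^s$. For fixed $\f$, the entries of signatures take at most four values, each a difference of two elements of $\{0,1,1+r\}$.

\emph{Step 2: eliminating the initial weights.} Take words $\omega_0,\dots,\omega_N$ whose signatures $\mathbf{d}^0,\dots,\mathbf{d}^N$ are linearly independent over $\mathbb{R}$. The $N+1$ vectors $\mathbf{u}_{\omega_j}$ are linearly dependent over $\mathbb{Q}(\mu)$. Apply Cramer's rule to a largest nonsingular submatrix and one further column. This gives integer polynomials $K_j(\mu)$, not all zero, with
\[
\sum_jK_j\mathbf{u}_{\omega_j}=\mathbf{0}.
\]
Each $K_j$ is zero or a signed minor, so it has degree at most $Nm$ and absolute coefficient sum at most $N!\,2^{N(m+1)}$. After dividing by a common power of $\mu$, we may assume that the integer vector $(K_j(0))_j$ is not zero. Fix such a choice, and put
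\[
Q(z,\mu):=\sum_jK_j(\mu)A_{\omega_j}(z,\mu).
\]
Its degree in each variable is at most $M:=(N+1)m$.

The coefficients of $Q(z,0)$ are the numbers $\sum_jK_j(0)\mathbf{d}^j_s$. By independence, some $N+1$ indices $s$ give an invertible matrix $(\mathbf{d}^j_s)$. This matrix belongs to a finite set determined by $N$ and $r$, so its inverse has bounded norm. Hence $Q(z,0)$ has a coefficient of absolute value at least some $c_*=c_*(N,r)>0$.

Let $\mathcal{Q}_m$ be the set of polynomials $Q$ obtained from all $\f$ and all such tuples of words. Then $|\mathcal{Q}_m|\le N^2(2N)^{N(N+1)m}$.

\emph{Step 3: the regular set.} Let $p(x)=p_0\prod_j(x-\zeta_j)$ be a nonzero polynomial of degree at most $M$. Its largest absolute coefficient $\|p\|$ is at most $|p_0|\prod_j(1+|\zeta_j|)$. Let $0<\theta\le1$ and $R\geq 1$. If $x\in[-R,R]$ is at distance at least $\theta$ from every root, then $1+|\zeta_j|\le(2+R)|x-\zeta_j|/\theta$. Therefore
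\[
|p(x)|\ge\|p\|\big(\theta/(2+R)\big)^M
\]
on $[-R,R]$, outside a set of length at most $2M\theta$.

Apply this first to $Q(\cdot,0)$. Then, for each remaining $z$, apply it to $Q(z,\cdot)$, whose constant coefficient is $Q(z,0)$. We obtain $|Q|\ge c_*(\theta/(2+R))^{2M}$ on $[-R,R]^2$, outside a set of area at most $8RM\theta$. With $\theta:=2^{-m}(2N)^{-N(N+1)m}$, these areas have a finite sum over all $m$ and all $Q\in\mathcal{Q}_m$. Apply the Borel--Cantelli lemma for each integer $R$. It follows that for almost every $(z,\mu)$ there is $C_1<\infty$ such that
\begin{equation}\label{eq:dioph}
|Q(z,\mu)|\ge e^{-C_1m^2}\qquad\text{for all large $m$ and all }Q\in\mathcal{Q}_m .
\end{equation}
Let $\mathcal{R}$ be the corresponding set of pairs $(\rho,\lambda)$.

\emph{Step 4: few signatures lead to a near tie.} Fix a regular pair, a vector $\f$ and the initial state. Call a word \emph{bad} if the right side of \eqref{eq:word} has absolute value at most $z^me^{-m^3}$. Suppose that $N+1$ bad words have linearly independent signatures. Multiply their expressions by $K_j(\mu)$ and add. The terms in $\w(0)$ cancel, leaving
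\[
\rho z\,|Q(z,\mu)|\le z^me^{-m^3}\sum_j|K_j(\mu)|\le e^{C_2m-m^3},
\]
where $C_2$ depends only on $N,\rho,\lambda$. This contradicts \eqref{eq:dioph} for $m\ge m_0(N,r,\rho,\lambda)$.

For such $m$, the signatures of bad words therefore span a space of dimension at most $N$. A vector of this space is determined by a fixed set of at most $N$ of its coordinates. So the bad words have at most $4^N$ distinct signatures.

\emph{Step 5: each signature is unlikely.} Let $\f$ be $\e_i$ or $\e_i-\e_j$. If all agents are at $i$ at time $s$, then $\mathbf{d}_s>0$. If all are at some other state, then $\mathbf{d}_s\le0$. By Lemma \ref{lem:explore}, given $\cF_{s-\tau}$, the entry $\mathbf{d}_s$ takes any prescribed value with probability at most $1-\eta^n$. Using this for the multiples $s=\tau,2\tau,\dots$ below $m$, a prescribed signature occurs with probability at most $(1-\eta^n)^{\lfloor(m-1)/\tau\rfloor}$.

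A union bound over $\f$ and over the signatures of bad words proves the claim for $t=m$. For $t>m$, condition on $\cF_{t-m}$. Randomness entered only through Lemma \ref{lem:explore}, so the bound also holds under the conditioning allowed there.
\end{proof}

\begin{proof}[Proof (Proposition \ref{prop:limit})]
Fix $n$. For large $j$, put $m_j:=\lfloor(j\log(1/\kappa)-\log(2\bar w))^{1/3}\rfloor$. Then $m_0\le m_j\le j$ and $e^{-m_j^3}\ge2\bar w\kappa^j$. For large $J$, Proposition \ref{prop:gap} gives
\begin{equation}\label{eq:tail}
\Pr\big[\gap(\w(j))\le2\bar w\kappa^j\text{ for some }j\ge J\big]\le\Theta(J):=\sum_{j\ge J}\chi_n(m_j).
\end{equation}
The series converges because $m_j$ grows like $j^{1/3}$. Choose $J_0$ with $\Theta(J_0)\le1/2$.

We couple two swarms $(\x,\w)$ and $(\x',\w')$, with arbitrary initial states, by repeated attempts. An attempt first runs them independently for $\tau$ steps. It then sets a local clock to $j=0$ and gives both swarms the same driving variables. The attempt fails at the first $j\ge0$ with $\x(j)\ne\x'(j)$, and the next attempt starts at that moment. Each swarm has the correct marginal law.

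If the positions agree at local times $0,\dots,j$, then $\|\w(j)-\w'(j)\|_\infty\le\bar w\kappa^j$ by \eqref{eq:contract}. If also $\gap(\w(j))>2\bar w\kappa^j$, the two weight vectors are positive and have the same strict order. The positions then agree at time $j+1$ as well. By \eqref{eq:tail}, the probability that an attempt fails at a local time greater than $J$ is thus at most $\Theta(J)$.

By Lemma \ref{lem:explore}, the positions agree at $j=0$ with probability at least $\eta^{2n}$. With probability $\varepsilon^{nJ_0}$, all agents then explore for $J_0$ steps, which keeps the positions equal up to time $J_0$. The bound \eqref{eq:tail} persists under this conditioning. So, whatever happened earlier, an attempt never fails with probability at least $p:=\eta^{2n}\varepsilon^{nJ_0}/2$.

It follows that, for all integers $K\ge1$, $J\ge J_0$ and $t\ge K(\tau+J)$,
\[
\Pr[\x(t)\ne\x'(t)]\le(1-p)^K+K\,\Theta(J).
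\]
Choosing first $K$ and then $J$ large shows that $\TV(\Law\x(t),\Law\x'(t))\to0$, uniformly in the two initial states. By the Markov property, $\Law\x(t+s)$ is an average of time-$t$ laws from other initial states. Hence $(\Law\x(t))_t$ is a Cauchy sequence, and its limit does not depend on the initial state.
\end{proof}

\begin{proof}[Proof (Proposition \ref{prop:lower})]
Put all agents at $\cS^1$, give layer 1 zero weights, and set $\w_{v^2}(0)=2^{-\delta(\cS,v)}$. Until an agent reaches $\cT$, the weights of layer 2 are only multiplied by $1-\rho$ at each step, so their order is fixed. During this time, a greedy move from distance $d\ge2$ to the nest leads to distance $d-1$.

Let $\zeta:=(1-\varepsilon)/\varepsilon>1$. Since $(1-\varepsilon)\zeta^{-1}+\varepsilon\zeta=1$, the quantity $\zeta^d$ of a given agent is a supermartingale while $d\ge2$, if stopped at the first arrival of any agent at $\cT$. Hence an excursion that starts at distance $2$ reaches distance $k$, before returning to distance $1$ and no later than this arrival, with probability at most $\zeta^{2-k}$. The $n$ agents start at most $nt$ excursions by time $t$.
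\end{proof}

\end{document}
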